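\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\operatorname{D}_{\rm KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Automatic component selection can overcount Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational EM fits a mixture of Markov chains with more components than necessary, and it relies on the variational lower bound to empty the surplus. This paper shows that the global maximizer of the bound can keep far too many components, even when the model is correct, the smallest mixture describing the data is unique, and the number of trajectories tends to infinity. For $m$ true chains on $s$ states, at most $m(s+1)$ components keep positive weight. This order is sharp: if enough components are allowed, at least $ms/24$ can survive for every even $m$, every $s\ge 3m+16$, and every trajectory length $T\ge9$. In these examples, allowing surplus components can lower the classification accuracy from one to nearly one half, and the exact posterior also keeps order $ms$ components. Zero probabilities are not essential. A second family has strictly positive parameters and a surplus of order $s$, for large $s$ and odd lengths $T=2m/3-1\ge37$. For distinct, strictly positive chains, $T\ge 6m$ guarantees the correct count.
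\end{abstract}

\section{Introduction}

This paper concerns collections of trajectories that come from several distinct populations. A common model assigns one finite-state Markov chain to each population, and the number of chains is often the first quantity a scientist wants to know.

Miles and Webber \cite{MW} propose to learn this number with variational EM. The user allows $k$ components, runs the algorithm from many starting points, and keeps the run with the largest variational lower bound. They state that the method can find the true number of chains whenever $k$ is large enough. Their experiments show no loss of accuracy from an oversized $k$, and they identify local optima as the remaining obstacle. The present paper asks what would be achieved if that obstacle were removed completely.

\subsection{Goals and contributions}

The paper studies the \emph{global} maximizer of the variational bound under the priors of \cite{MW}, and it addresses three questions:
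\begin{itemize}
\item[(a)] How many components can be selected when the data come from $m$ chains?
\item[(b)] Can an oversized $k$ damage the classification, and does exact Bayesian inference fix the count?
\item[(c)] Do strictly positive parameters or long trajectories guarantee the right count?
\end{itemize}

Two terms are needed to state the answers; Sec.~\ref{sec:model} gives the details. A mixture of $m$ chains is \emph{identifiable} if no other mixture of at most $m$ chains has the same trajectory distribution. A \emph{limiting fit} is a subsequential limit of global maximizers as the number of trajectories $N$ tends to infinity, with components of weight zero discarded.

For parts (a) and (b), the first theorem determines the worst case up to a constant factor.

\begin{theorem}[Worst-case overcount]\label{thm:1}
For any mixture of $m$ chains on $s\ge2$ states, any $T\ge1$, and any $k\ge\max\{m,2\}$, almost surely every limiting fit has at most $m(s+1)$ components.

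Conversely, let $m$ be even, $M\ge2$, $s\ge 6M+3m/2+3$, and $T\ge9$. There is an identifiable mixture of $m$ chains with the following properties.
\begin{itemize}
\item[(i)] If $k=m$, then almost surely the fitted labels equal the true labels, up to a permutation, for all large $N$.
\item[(ii)] If $k\ge mM/2$, then almost surely every limiting fit has exactly $mM/2$ components, all of equal weight. The limiting classification accuracy is at most $1/2+2/M$, even under the best many-to-one map from fitted labels to true labels.
\item[(iii)] If $k\ge mM/2$, there is an $\varepsilon>0$ such that the exact posterior probability of having at least $mM/12$ weights above $\varepsilon$ tends to one in probability.
\end{itemize}
\end{theorem}

When $s\ge3m+16$, the largest admissible $M$ is at least $s/12$. The worst-case number of selected components is then between $ms/24$ and $m(s+1)$.

For part (c), the second theorem shows that overcounting persists when the true parameters are interior points of the parameter space.

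\begin{theorem}[Positive chains]\label{thm:2}
Call a mixture positive if all its weights, initial probabilities, and transition probabilities are strictly positive.
\begin{itemize}
\item[(i)] Let $T\ge37$ be odd, $m=3(T+1)/2$, and $s\ge2000$. There is an identifiable positive mixture of $m$ chains such that, for $k\ge m+s/80$, almost surely every limiting fit has at least $m+s/400$ components. None of these components is one of the true chains.
\item[(ii)] For any positive mixture with $m$ distinct transition matrices, any $T\ge6m$, and any $k\ge\max\{m,2\}$, almost surely the only limiting fit is the true mixture.
\end{itemize}
\end{theorem}

Thus a trajectory length linear in $m$ suffices for all positive mixtures, and no sublinear length does.

Both theorems come from one mechanism. The variational bound charges a component for the states it visits. Many chains that each visit a few states can therefore be cheaper than a few chains that each visit many.

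\subsection{Plan for the Paper}

Section~\ref{sec:model} defines the model, Section~\ref{sec:history} discusses earlier guarantees, Section~\ref{sec:theory} proves the theorems, Section~\ref{sec:example} works through a small instance, and Section~\ref{sec:conclusion} closes with limitations.

\subsection{Notation}

The data are independent trajectories $\bm Y^1,\ldots,\bm Y^N$, each of the form $(Y_0,\ldots,Y_T)$ with values in $\{1,\ldots,s\}$. Their true distribution is $\PP_*$ and their empirical distribution is $\hat\PP$. The true number of chains is $m$, and the allowed number is $k\ge2$. Vectors and matrices are bold. All limits take $N\to\infty$ with everything else fixed, and implicit constants do not depend on $N$.

\section{Modeling: Representations and Fits}\label{sec:model}

\subsection{Representations}

A chain with initial distribution $\bm\nu_i$ and transition matrix $\bm P_i$ has trajectory distribution
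\[
\PP_i(\bm y)=\nu_i(y_0)\prod_{t=0}^{T-1}P_i(y_t,y_{t+1}).
\]
A \emph{representation} is a finite decomposition $\PP_*=\sum_i\mu(i)\PP_i$ with all $\mu(i)>0$. Two representations are the same if they have the same pairs $(\mu(i),\PP_i)$ up to order. Identifiability means that the true mixture is the only representation with at most $m$ components.

\subsection{The Variational Bound}

As in \cite{MW}, the weights $\bm\mu$ have a $\operatorname{Dir}(\bm1_k/k)$ prior, while each $\bm\nu_i$ and each row of each $\bm P_i$ has an independent $\operatorname{Dir}(\bm1_s)$ prior. Given label probabilities $\bm r=(r_{ni})$ and a distribution $Q$ on the parameters, the standard variational lower bound on the log evidence is
\[
\mathcal L(\bm r,Q)=\sum_{n,i}r_{ni}\Bigl(\mathbb E_Q\log\bigl[\mu(i)\PP_i(\bm Y^n)\bigr]-\log r_{ni}\Bigr)-\KL(Q\,\Vert\,\text{prior}).
\]
For fixed $\bm r$, the best $Q$ is the product of Dirichlet distributions obtained by adding the following counts to the prior parameters:
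\[
N_i=\sum_n r_{ni},\qquad U_i(\alpha)=\sum_{n:\,Y_0^n=\alpha}r_{ni},\qquad
V_i(\alpha,\beta)=\sum_n r_{ni}\,\#\{t<T:Y^n_t=\alpha,\ Y^n_{t+1}=\beta\}.
\]
Write $\mathcal L(\bm r)$ for the resulting value, and set $V_i(\alpha)=\sum_\beta V_i(\alpha,\beta)$. For fixed $Q$, the unique best $\bm r$ is
\begin{equation}\label{eq:estep}
r_{ni}=\frac{f_i(\bm Y^n)}{\sum_jf_j(\bm Y^n)},\qquad f_i(\bm y)=\exp\mathbb E_Q\log\bigl[\mu(i)\PP_i(\bm y)\bigr].
\end{equation}
Variational EM alternates these two updates \cite[Ch.~10]{Bishop}. The fitted label of $\bm Y^n$ is an index maximizing $r_{ni}$.

\subsection{Limiting Fits}

The continuous function $\mathcal L(\bm r)$ has a global maximizer, and every global maximizer satisfies \eqref{eq:estep}. Choose one for each $N$ and put
\[
\rho_N(i,\bm y)=\frac1N\sum_{n:\,\bm Y^n=\bm y}r_{ni}.
\]
A \emph{limiting fit} is any subsequential limit $\rho$ of such a sequence. Its components are the indices with $\mu(i)=\sum_{\bm y}\rho(i,\bm y)>0$, and component $i$ has distribution $\rho(i,\cdot)/\mu(i)$.

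\section{Algorithms: Comparing Guarantees for Component Selection}\label{sec:history}

Earlier work bears on the theorems in three ways. It gives conditions for consistency, it gives other causes of inconsistency, and it supplies several tools.

\subsection{Consistency}

Corduneanu and Bishop \cite{CB} observed that variational fitting removes surplus components. Rousseau and Mengersen \cite{RM} proved an analogous property of the exact posterior under regularity and strong identifiability assumptions. Watanabe and Watanabe \cite{WW} bounded the optimal variational objective. Wang and Yang \cite{WY} obtained matching bounds and proved that variational selection is consistent for a class of exponential-family mixtures. A recent preprint \cite{Weak} gives finer limits, in which the surplus components of such mixtures have bounded counts.

The closest result is \cite{WY}. It assumes a compact set of natural parameters, and it assumes that the true mixing measure remains unique among \emph{overfitted} mixtures. Markov chain mixtures need not meet either condition, so there is no conflict with the theorems above. Work specific to Markov chains has addressed parameter recovery \cite{GKV,ST} and clustering error \cite{Lee}. It does not describe the maximizer of the variational bound.

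\subsection{Inconsistency}

Bayesian component counts are known to fail under Dirichlet process priors \cite{MH} and under misspecified component families \cite{CCB}. Here the mixture is finite and the family is correct. Overlap between components is not responsible either. The true chains in Thm.~\ref{thm:1} have disjoint trajectory supports, so the classification lower bound of \cite[Thm.~1]{MW} is zero.

\subsection{Borrowed Tools}

The expansion in Sec.~\ref{sec:cost} follows the method of \cite{WW}, with attention to zero and small counts. The two extreme corridors in Sec.~\ref{sec:corridor} play the role of the separability condition in nonnegative matrix factorization \cite{DS}. Locating a mixing measure through a nonnegative polynomial is classical \cite{Lindsay}; see \cite{VS} for related uniqueness results with grouped observations. The Gauss and Lobatto rules in Sec.~\ref{sec:positive} are the principal representations of a moment sequence \cite{KS}.

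\section{Theory: Limits on Automatic Component Selection}\label{sec:theory}

\subsection{The Cost of a Representation}\label{sec:cost}

Component $i$ of a representation \emph{uses} state $\alpha$ if $\PP_i\{Y_t=\alpha\}>0$ for some $t<T$. Let $\mathcal S_i$ be the set of used states. The \emph{blocks} of the component are the vector $\bm\nu_i$ and the rows $P_i(\alpha,\cdot)$ with $\alpha\in\mathcal S_i$, so there are $B_i=1+|\mathcal S_i|$ blocks. If $d$ denotes the number of positive entries of a block, the \emph{cost} of the component is
\begin{equation}\label{eq:cost}
\frac12-\frac1k+\sum_{\text{blocks}}\Bigl(s-\frac{d+1}2\Bigr).
\end{equation}
The cost of a representation is the sum over its components. A chain with all entries positive costs $s^2/2-1/k$.

The finite-sample counterpart of the cost is the penalty
\[
G_i=\Bigl(\frac12-\frac1k\Bigr)\log(1+N_i)+g(\bm U_i)+\sum_{\alpha=1}^s g\bigl(V_i(\alpha,\cdot)\bigr),
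\]
where, for a nonnegative vector $\bm v$ with sum $|\bm v|$,
\begin{equation}\label{eq:g}
g(\bm v)=\Bigl(s-\frac12\Bigr)\log(1+|\bm v|)-\frac12\sum_{\beta=1}^s\log(1+v(\beta))\ \ge\ \frac{s-1}2\log(1+|\bm v|).
\end{equation}
In particular, $G_i\ge0$. Write $\ell_*=\sum_n\log\PP_*(\bm Y^n)$.

\begin{lemma}[Comparison]\label{lem:compare}
Suppose $k\ge m$. Almost surely, the following holds for every representation with at most $k$ components. If its cost is $C$, then
\begin{equation}\label{eq:lower}
\max_{\bm r}\mathcal L(\bm r)\ge\ell_*-\bigl(\tfrac12+C\bigr)\log N-O(1),
\end{equation}
and the global maximizers satisfy
\begin{equation}\label{eq:budget}
\sum_{i=1}^kG_i\le(C+o(1))\log N.
\end{equation}
Moreover, every limiting fit is a representation.
\end{lemma}

\begin{proof}
Almost surely, all observations lie in the support of $\PP_*$, the empirical distribution converges to $\PP_*$, and
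\begin{equation}\label{eq:lil}
N\KL(\hat\PP\,\Vert\,\PP_*)=O(\log\log N).
\end{equation}
The last estimate follows by bounding the KL divergence by the $\chi^2$ divergence and applying the law of the iterated logarithm to finitely many frequencies. Work on this event.

For fixed $a>0$, Stirling's formula gives, uniformly over $v\ge0$,
\[
\log\Gamma(a+v)=v\log v-v+(a-\tfrac12)\log(1+v)+O(1).
\]
The value $\mathcal L(\bm r)$ is the entropy of $\bm r$ plus the logarithms of the Dirichlet integrals with counts $N_i$, $\bm U_i$, and $V_i(\alpha,\cdot)$. Hence, uniformly over $\bm r$,
\begin{equation}\label{eq:expand}
\mathcal L(\bm r)=J(\bm r)-\tfrac12\log N-\sum_iG_i+O(1),\qquad
J(\bm r)=\max_{\bm\mu,\bm\nu_i,\bm P_i}\sum_{n,i}r_{ni}\log\frac{\mu(i)\PP_i(\bm Y^n)}{r_{ni}}.
\end{equation}

Given a representation, take $r_{ni}=\mu(i)\PP_i(\bm Y^n)/\PP_*(\bm Y^n)$, and take $r_{ni}=0$ for the remaining indices. Then $J(\bm r)\ge\ell_*$. Each count is zero if its expectation is zero, and it has order $N$ otherwise. Therefore $\sum_iG_i=C\log N+O(1)$, which proves \eqref{eq:lower}.

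At a global maximizer, $r_{ni}$ depends on $n$ only through $\bm Y^n$. Let $\eta_N(i,\bm y)$ be the value of $\mu(i)\PP_i(\bm y)$ at parameters attaining $J(\bm r)$. Then
\[
J(\bm r)=\ell_*+N\KL(\hat\PP\,\Vert\,\PP_*)-N\KL(\rho_N\,\Vert\,\eta_N).
\]
Combining this identity with \eqref{eq:lower}, \eqref{eq:lil}, and \eqref{eq:expand} gives
\[
N\KL(\rho_N\,\Vert\,\eta_N)+\sum_iG_i\le(C+o(1))\log N.
\]
Both terms on the left are nonnegative. This proves \eqref{eq:budget} and shows that $\rho_N-\eta_N\to0$. The parameter space is compact and $\sum_i\rho_N(i,\cdot)=\hat\PP\to\PP_*$, so every limiting fit is a representation.
\end{proof}

A count that is $o(N)$ vanishes in the limit, yet it can still lower the penalty. The next lemma controls this effect.

\begin{lemma}[Penalty bounds]\label{lem:penalty}
Let $i$ be a component of a limiting fit. Along the corresponding subsequence,
\begin{equation}\label{eq:crude}
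\liminf\frac{G_i}{\log N}\ge\frac12-\frac1k+\frac{s-1}2B_i.
\end{equation}
Suppose also that $B_i\le s-1$ and
\begin{equation}\label{eq:flow}
V_i(\alpha,\beta)=O(V_i(\beta))\quad\text{for all }\alpha\in\mathcal S_i,\ \beta\notin\mathcal S_i.
\end{equation}
For each block, let $d'$ count the states $\beta\in\mathcal S_i$ for which the corresponding start or transition is possible under $\PP_*$. Then
\begin{equation}\label{eq:fine}
\liminf\frac{G_i}{\log N}\ge\frac12-\frac1k+\sum_{\rm blocks}\Bigl(s-\frac{d'+1}2\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The counts divided by $N$ are linear functions of $\rho_N$. Hence $N_i$ and the total count of each block have order $N$, and \eqref{eq:g} gives \eqref{eq:crude}.

Put $H=\sum_{\beta\notin\mathcal S_i}\log(1+V_i(\beta))$. By \eqref{eq:flow} and the inequality $U_i(\beta)\le V_i(\beta)$, each block contributes at least
\[
\Bigl(s-\frac{d'+1}2\Bigr)\log N-\frac H2-O(1)
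\]
to $G_i$. By \eqref{eq:g}, the rows outside $\mathcal S_i$ contribute at least $(s-1)H/2\ge B_iH/2$. Summing proves \eqref{eq:fine}.
\end{proof}

\begin{proof}[Proof of the upper bound in Thm.~\ref{thm:1}]
Set $\delta=1/2-1/k\ge0$. A true chain has at most $s+1$ blocks, so the true mixture costs at most
\[
m\bigl(\delta+(s+1)(s-1)\bigr)\le m(s+1)(\delta+s-1).
\]
A component of a limiting fit has at least two blocks, so the right side of \eqref{eq:crude} is at least $\delta+s-1$. Now apply \eqref{eq:budget}.
\end{proof}

\subsection{The Corridor Construction}\label{sec:corridor}

Take $M$ disjoint \emph{corridors}, each a directed path of six states, and one \emph{hub} state. For each \emph{group} $j=1,\ldots,m/2$, take a source state and two absorbing exits, called $(j,0)$ and $(j,1)$. This requires $6M+3m/2+1$ states. Any other states are never visited. Every trajectory has the form
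\[
\text{source }j\ \to\ \text{corridor }c\ \to\ \text{hub}\ \to\ (j,b)\ \to\ (j,b)\ \to\ \cdots,
\]
so it reaches the hub at time $7$ and an exit at time $8<T$.

In a \emph{corridor distribution}, every pair $(j,c)$ has positive probability, and $b=1$ has conditional probability $p(j,c)$. Within each group, the numbers $p(j,c)$ are required to be distinct, with $p(j,1)=0$ and $p(j,M)=1$.

Conditioning on the exit $(j,b)$ produces a Markov chain, whose only random step is the choice of corridor. These $m$ chains form the true mixture, and their trajectory supports are disjoint. Conditioning on $(j,c)$ also produces a Markov chain, whose only random step is the choice of exit. These $mM/2$ chains form the \emph{split representation}.

\begin{lemma}[Corridors]\label{lem:corridor}
For a corridor distribution, the true mixture is identifiable, and the split representation is the unique representation of minimum cost. If a representation has $u$ components and component $i$ uses $c_i$ corridors, then
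\begin{equation}\label{eq:incidence}
\sum_ic_i\ge mM-u.
\end{equation}
\end{lemma}

\begin{proof}
Every component is supported on the trajectories displayed above. By the Markov property at the hub, its exit is independent of its source and corridor. Since the source and the exit each determine the group, the component belongs to a single group. It chooses $b=1$ with a probability $p_i$ that does not depend on the corridor.

Fix a group $j$. The number $p(j,c)$ is a weighted average of the $p_i$ over the components of this group that use corridor $c$. Corridors $1$ and $M$ therefore force a component with $p_i=0$ and a component with $p_i=1$. If the group has no other components, these two are the conditional distributions given the exit. This proves identifiability.

If only one component of the group uses corridor $c$, then that component has $p_i=p(j,c)$. Different corridors of this kind thus have different components. Every other corridor is used at least twice within the group. Summing over the $mM/2$ pairs $(j,c)$ gives \eqref{eq:incidence}.

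A component with $c_i$ corridors and $e\in\{1,2\}$ exits has $B_i=3+e+6c_i$ blocks. Its source row has $c_i$ positive entries, its hub row has $e$, and its other blocks have one. By \eqref{eq:cost}, its cost is $A_e+Dc_i$, where
\begin{equation}\label{eq:AD}
A_1=4s-3-\tfrac1k,\qquad A_2=5s-\tfrac92-\tfrac1k,\qquad D=6s-\tfrac{13}2>A_2.
\end{equation}
Within a group, charge $D$ to a corridor each time a component uses it. Charge an additional $A_1$ to each of corridors $1$ and $M$, for the two forced components. Charge an additional $A_2$ to each remaining corridor that is used exactly once. No term of the cost is charged twice. A corridor with $1<c<M$ receives $A_2+D$ if it is used once and at least $2D>A_2+D$ otherwise. The group therefore costs at least
\[
2(A_1+D)+(M-2)(A_2+D).
\]
Equality holds exactly when every corridor is used once, which is the split representation.
\end{proof}

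Since $A_2+D=11(s-1)-1/k$ and $A_2-A_1>1/2$, the cost of the split representation satisfies
\begin{equation}\label{eq:split}
\tfrac12+C_{\rm split}\le11(s-1)\,mM/2.
\end{equation}

\begin{proof}[Proof of Thm.~\ref{thm:1}(i)--(iii)]
Choose a corridor distribution in which $(j,c)$ is uniform and $|p(j,c)-1/2|\le1/M$ for $1<c<M$.

(i) By Lemmas~\ref{lem:compare} and~\ref{lem:corridor}, every limiting fit is the true mixture. Its components have disjoint supports, and there are finitely many possible trajectories. Hence the fitted labels are eventually correct up to a permutation.

(ii) A component of a limiting fit has $B_i\le6M+5\le s-1$. An observed trajectory enters any state at most once, and it does so before time $T$, so \eqref{eq:flow} holds. Also, $d'=d$ for every block. Indeed, the component has one source, it enters its corridors only from that source, and it enters its exits only from the hub. Thus the right side of \eqref{eq:fine} equals the cost of the component. By \eqref{eq:budget}, the limiting fit costs at most $C_{\rm split}$. By Lemma~\ref{lem:corridor}, it is the split representation.

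The fitted label therefore eventually records $(j,c)$ and nothing else. The best prediction of $(j,b)$ from this label has limiting accuracy
\[
\frac2{mM}\sum_{j,c}\max\{p(j,c),1-p(j,c)\}\le\frac1M\Bigl[2+(M-2)\Bigl(\frac12+\frac1M\Bigr)\Bigr]\le\frac12+\frac2M.
\]

(iii) Write $\theta$ for the full parameter vector, $\PP_\theta$ for its mixture distribution, and $\Pi$ for the prior. For a set $\mathcal U$ of parameters, put
\[
I(\mathcal U)=\int_{\mathcal U}\prod_{n=1}^N\frac{\PP_\theta(\bm Y^n)}{\PP_*(\bm Y^n)}\,\Pi(d\theta).
\]
The log evidence is at least $\max\mathcal L$. By \eqref{eq:lower} and \eqref{eq:split}, the posterior probability of $\mathcal U$ is therefore
\begin{equation}\label{eq:post}
O\bigl(N^{11(s-1)mM/2}\,I(\mathcal U)\bigr).
\end{equation}
Let $\Theta_0$ be the compact set of parameters with fewer than $mM/12$ positive weights. It suffices to give each $\theta_0\in\Theta_0$ a neighborhood whose posterior probability tends to zero. Finitely many such neighborhoods cover $\Theta_0$. By compactness, for small $\varepsilon$ they also cover every parameter with fewer than $mM/12$ weights above $\varepsilon$.

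Suppose $\PP_{\theta_0}\ne\PP_*$. The logarithm of the integrand is $N\KL(\hat\PP\,\Vert\,\PP_*)-N\KL(\hat\PP\,\Vert\,\PP_\theta)$. By \eqref{eq:lil} and Pinsker's inequality, $I(\mathcal U)$ decays exponentially for a small neighborhood $\mathcal U$.

Suppose instead that $\PP_{\theta_0}=\PP_*$. Consider the pairs $(i,\alpha)$ for which $\alpha$ is a corridor state used by a positive-weight component $i$ of $\theta_0$. By \eqref{eq:incidence}, their number $K$ exceeds $11mM/2$. Let $X_{i\alpha}$ be the probability that $\bm P_i$ moves from $\alpha$ to a state other than its prescribed successor. Under the prior, these variables are independent with distribution $\operatorname{Beta}(s-1,1)$. On a small neighborhood $\mathcal U$, component $i$ has weight bounded below and reaches $\alpha$ with probability bounded below. So for some $\lambda>0$,
\[
\PP_\theta(\operatorname{supp}\PP_*)\le1-\lambda\sum_{(i,\alpha)}X_{i\alpha}\qquad\text{on }\mathcal U.
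\]
Taking the expectation over the data yields
\[
\mathbb E\,I(\mathcal U)=\int_{\mathcal U}\PP_\theta(\operatorname{supp}\PP_*)^N\,\Pi(d\theta)
\le\Bigl(\int_0^1{\rm e}^{-\lambda Nx}(s-1)x^{s-2}\,dx\Bigr)^K=O\bigl(N^{-(s-1)K}\bigr).
\]
Markov's inequality and \eqref{eq:post} finish the proof.
\end{proof}

\subsection{Loops Determine a Chain}\label{sec:loops}

Fix a state $\gamma$. The weight of a walk is the product of its transition probabilities. A \emph{loop polynomial of length $L$} is a linear combination of the weights of walks from $\gamma$ to $\gamma$ with at most $L$ steps, viewed as a function of $\bm P$. The empty walk has weight one. Multiplying two loop polynomials adds their lengths, because loops can be concatenated. If $F$ has length at most $T-t$, then
\begin{equation}\label{eq:invariant}
\sum_i\mu(i)\,\PP_i\{Y_t=\gamma\}\,F(\bm P_i)
\end{equation}
is a linear combination of probabilities under $\PP_*$. It is therefore the same for every representation.

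The basic loop polynomials are $z_{\alpha\beta}(\bm P)=P(\gamma,\alpha)P(\alpha,\beta)P(\beta,\gamma)$.

\begin{lemma}[Loops]\label{lem:loops}
Let $\bm P$ and $\bm P'$ be stochastic matrices, and suppose row $\gamma$ and column $\gamma$ of $\bm P'$ are positive. If $z_{\alpha\beta}(\bm P)=z_{\alpha\beta}(\bm P')$ for all $\alpha,\beta$, then $\bm P=\bm P'$.
\end{lemma}

\begin{proof}
The equations for $z_{\gamma\gamma}$ and $z_{\beta\gamma}$ give $P(\gamma,\beta)P(\beta,\gamma)=P'(\gamma,\beta)P'(\beta,\gamma)>0$. Put $h(\beta)=P(\gamma,\beta)/P'(\gamma,\beta)$. The equation for $z_{\alpha\beta}$ becomes $P(\alpha,\beta)=P'(\alpha,\beta)h(\beta)/h(\alpha)$. Summing over $\beta$ shows $\bm P'\bm h=\bm h$. Since $\bm P'$ is irreducible, $\bm h$ is constant.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:2}(ii)]
Let $\bm P^*_1,\ldots,\bm P^*_m$ be the true matrices. For any base state $\gamma$, put
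\[
F_j(\bm P)=\sum_{\alpha,\beta}\bigl(z_{\alpha\beta}(\bm P)-z_{\alpha\beta}(\bm P_j^*)\bigr)^2.
\]
By Lemma~\ref{lem:loops}, $F_j$ vanishes only at $\bm P_j^*$. Apply \eqref{eq:invariant} with $t=0$ to $\prod_jF_j$, which has length $6m$. As $\gamma$ is arbitrary, every component of every representation has one of the true matrices. Applying \eqref{eq:invariant} to $\prod_{l\ne j}F_l$ then shows that the sum of $\mu(i)\nu_i(\gamma)$ over components with matrix $\bm P_j^*$ has its true value.

Each component of a limiting fit thus uses all $s$ states, so the right side of \eqref{eq:crude} is $s^2/2-1/k$. The true mixture costs $m(s^2/2-1/k)$. By \eqref{eq:budget}, the fit has at most $m$ components. It therefore has one for each true matrix, and it equals the true mixture.
\end{proof}

\subsection{Hiding Corridors in a Positive Mixture}\label{sec:positive}

The last construction uses a polynomial curve whose middle consists of positive chains and whose endpoints are two corridor chains. A quadrature identity exchanges $m$ points in the middle for $m-1$ such points and both endpoints. The exchange saves one expensive component, after which the endpoints split into many cheap ones.

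\begin{proof}[Proof of Thm.~\ref{thm:2}(i)]
\emph{Step 1: the curve.}
Set $M=\lfloor s/80\rfloor$. Take a corridor distribution with one group on a set $\mathcal W$ of $6M+4$ states. Let $o$ be its source, and let $\bm R_0,\bm R_1$ be transition matrices for its two true chains, indexed by the exit. Choose five states $\gamma_0,\ldots,\gamma_4$ outside $\mathcal W$. With $\delta_\beta$ denoting a point mass, define the rows
\begin{align*}
P^x(\alpha,\cdot)&=\bigl(1-x(1-x)\bigr)\bigl[(1-x)R_0(\alpha,\cdot)+xR_1(\alpha,\cdot)\bigr]+\frac{x(1-x)}s\bm1_s,\qquad\alpha\in\mathcal W,\\
P^x(\gamma_0,\cdot)&=\frac12\sum_{l=0}^3\binom3lx^l(1-x)^{3-l}\,\delta_{\gamma_l}+\frac1{2s}\bm1_s.
\end{align*}
All other entries of $\bm P^x$ equal $1/s$, except
\[
P^x(\gamma_4,\gamma_4)=\frac{6x-2}s,\qquad P^x(\gamma_4,\gamma_1)=\frac{4-6x}s.
\]
For $x\in[1/3,2/3]$, this matrix is stochastic and its row and column $\gamma_0$ are positive. For $x\in(1/3,2/3)$, all its entries are positive.

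Set $w_x(o)=1$ and $w_x(\alpha)=x(1-x)$ for $\alpha\ne o$. Then
\[
W_x(\bm y)=w_x(y_0)\prod_{t=0}^{T-1}P^x(y_t,y_{t+1})
\]
is a polynomial in $x$ of degree at most $3T+2=2m-1$. Its values $W_0$ and $W_1$ are the trajectory distributions of the two corridor chains. Let $\sigma$ be a positive measure with $m$ atoms in $(1/3,2/3)$, scaled so that
\[
\PP_*=\int W_x\,\sigma(dx)
\]
has total mass one. Normalizing each $w_x$ exhibits $\PP_*$ as a positive mixture of $m$ chains.

\emph{Step 2: a second representation.}
The $(m-1)$-point Gauss rule for $x(1-x)\sigma(dx)$ has positive weights, has nodes $x_1',\ldots,x_{m-1}'$ in $(1/3,2/3)$, and is exact through degree $2m-3$ \cite{KS}. Divide its weights by $x_j'(1-x_j')$, and add masses at $0$ and $1$ so that the integrals of $1$ and $x$ match those of $\sigma$. The resulting Lobatto rule $\sigma'$ agrees with $\sigma$ through degree $2m-1$. Its endpoint masses are positive, as one sees by integrating $(1-x)\prod_j(x-x_j')^2$ and $x\prod_j(x-x_j')^2$. Hence
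\begin{equation}\label{eq:lobatto}
\PP_*=\sum_{j=1}^{m-1}\sigma'(\{x_j'\})\,W_{x_j'}+\Bigl[\sigma'(\{0\})W_0+\sigma'(\{1\})W_1\Bigr].
\end{equation}
The bracket is a positive multiple of a corridor distribution, because reweighting the two chains multiplies all the exit odds by one constant.

By interpolation, a nonzero signed measure that annihilates all polynomials of degree at most $L$ has at least $L+2$ atoms. Applied to $\sigma-\sigma'$, this fact shows that no $x_j'$ is an atom of $\sigma$.

\emph{Step 3: the structure of any representation.}
Call a component \emph{wide} if it can be at $\gamma_0$ at time $0$ or time $1$. Base all loops at $\gamma_0$, and define
\[
\xi(\bm P)=\sum_{l=1}^3\frac l3\Bigl(2sP(\gamma_0,\gamma_l)P(\gamma_l,\gamma_0)-\frac1s\Bigr).
\]
This is a loop polynomial of length two, and $\xi(\bm P^x)=x$. Each $z_{\alpha\beta}(\bm P^x)$ has degree at most nine in $x$. Consequently
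\[
F(\bm P)=\sum_{\alpha,\beta}\bigl(z_{\alpha\beta}(\bm P)-z_{\alpha\beta}(\bm P^{\xi(\bm P)})\bigr)^2
\]
is a loop polynomial of length $36\le T-1$ that vanishes on the curve. By \eqref{eq:invariant} with $t=0,1$, every wide component has $F(\bm P_i)=0$. Put $\xi_i=\xi(\bm P_i)$. Nonnegativity of $z_{\gamma_4\gamma_4}(\bm P_i)$ and $z_{\gamma_4\gamma_1}(\bm P_i)$ forces $\xi_i\in[1/3,2/3]$. Lemma~\ref{lem:loops} then gives $\bm P_i=\bm P^{\xi_i}$.

Next, $P^x(\gamma_0,\gamma_0)$ has degree exactly three, and the four entries $P^x(\gamma_0,\gamma_l)$ with $0\le l\le3$ span the polynomials of degree at most three. Consider the walks that stay at $\gamma_0$ for fewer than $L$ steps and then take one more step. Their weights span all polynomials of degree at most $3L$. Only wide components contribute to such walks beginning at time $0$ or $1$. Therefore the measures $\tau_\alpha=\sum_{i\text{ wide}}\mu(i)\nu_i(\alpha)\delta_{\xi_i}$ satisfy
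\begin{align}
\int f\,d\tau_{\gamma_0}&=\int f(x)\,x(1-x)\,d\sigma,&&\deg f\le2m-3,\label{eq:mom1}\\
\int f(x)P^x(\alpha,\gamma_0)\,d\tau_\alpha&=\int f(x)P^x(\alpha,\gamma_0)w_x(\alpha)\,d\sigma,&&\deg f\le2m-6.\label{eq:mom2}
\end{align}
Both right sides are unchanged if $\sigma$ is replaced by $\sigma'$.

Suppose there are at most $m-1$ wide components. Then $\tau_{\gamma_0}-x(1-x)\sigma'$ has at most $2m-2$ atoms, so \eqref{eq:mom1} makes it zero. There is thus exactly one wide component at each $x_j'$. Interpolation in \eqref{eq:mom2} shows that these components are the first $m-1$ terms of \eqref{eq:lobatto}. Every representation therefore falls into one of two cases:
\begin{itemize}
\item[(A)] It has at least $m$ wide components.
\item[(B)] It consists of the first $m-1$ terms of \eqref{eq:lobatto} and a decomposition of the bracket into Markov chains.
\end{itemize}

\emph{Step 4: identifiability.}
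By Lemma~\ref{lem:corridor}, case (B) requires at least $m+1$ components. A representation with at most $m$ components thus has exactly $m$, all wide. Let $\omega(x)=\prod_{i=1}^m(x-\xi_i)$. By \eqref{eq:mom1}, $\omega$ is orthogonal in $L^2(\sigma)$ to $x(1-x)f$ whenever $\deg f\le m-3$.

By \eqref{eq:mom2} with $\alpha=o$, the measures $\tau_o$ and $\sigma$ agree on $x(1-x)f$ whenever $\deg f\le2m-6$. Since all components are wide, they also agree on the constant $1$ and on $P^x(o,\beta)$, where $\beta$ is the first state of corridor $M$. This last cubic vanishes at $0$ but not at $1$. So $\tau_o$ and $\sigma$ agree through degree $2m-4\ge m+1$, and $\omega$ is orthogonal to $1$ and $x$ as well.

It follows that $\omega$ is orthogonal to every polynomial of degree at most $m-1$. Hence it vanishes at all $m$ atoms of $\sigma$, and the matrices $\bm P_i$ are the true ones. Interpolation in \eqref{eq:mom2} recovers each $\mu(i)\nu_i(\alpha)$. The mixture is identifiable.

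\emph{Step 5: counting the selected components.}
Replace the bracket in \eqref{eq:lobatto} by its split representation. The result has $m-1+M\le k$ components and, by \eqref{eq:split}, cost at most
\begin{equation}\label{eq:reference}
(m-1)(s^2/2-1/k)+11Ms.
\end{equation}
A wide component uses every state, so the right side of \eqref{eq:crude} is $s^2/2-1/k>11Ms$. By \eqref{eq:budget}, a limiting fit cannot be in case (A). It is in case (B), and none of its components is a true chain.

Let $i$ be one of the $u$ components that make up the bracket. To verify \eqref{eq:flow}, fix $\alpha\in\mathcal S_i$ and $\beta\notin\mathcal S_i$. The digamma bounds $v-1/2\le{\rm e}^{\psi(v)}\le v$ show that a transition $\alpha'\to\beta'$ contributes a factor of at least
\[
\frac{V_i(\alpha',\beta')+1/2}{V_i(\alpha')+s}
\]
to $f_i$, with similar bounds for the weight and the initial state. Build a trajectory $\bm y$ in three parts. First follow a walk of positive limiting probability that reaches $\alpha$ by time $8$. All its counts have order $N$, so its factors are bounded below. Next move to $\beta$, with a factor of at least $V_i(\alpha,\beta)/(NT+s)$. From then on, always take a transition with the largest count, with a factor of at least $1/(2s)$. Jensen's inequality gives $\sum_jf_j(\bm y)\le1$, and $\bm y$ visits $\beta$ before time $T$. So \eqref{eq:estep} implies
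\[
V_i(\beta)\ge N\hat\PP(\bm y)f_i(\bm y).
\]
Every trajectory has positive probability under $\PP_*$, so $\hat\PP(\bm y)$ is eventually bounded below. This proves \eqref{eq:flow}.

Finally, $B_i\le6M+5\le s/12$ and $d'\le B_i-1$. Each block therefore contributes at least $23s/24$ to \eqref{eq:fine}. By \eqref{eq:incidence} for one group, the $u$ components have at least
\[
4u+6(2M-u)=12M-2u
\]
blocks in total. Comparing with \eqref{eq:reference} through \eqref{eq:budget} gives
\[
\frac{23s}{24}(12M-2u)\le11Ms,\qquad\text{so}\qquad u\ge\frac{6M}{23}\ge\frac M4.
\]
The limiting fit has at least $m-1+M/4\ge m+s/320-5/4$ components. For $s\ge2000$, this is at least $m+s/400$.
\end{proof}

\section{Worked Example}\label{sec:example}

The corridor construction fits within the typical ranges of $s$ and $k$ given in \cite{MW}. Take $m=2$, $M=15$, $s=100$, $k=20$, and any $T\ge9$. Each true chain uses $14$ corridors, so \eqref{eq:AD} gives the exact costs
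\[
C_{\rm true}=2(A_1+14D)=17411.9,\qquad C_{\rm split}=2(A_1+D)+13(A_2+D)=16137.25.
\]
Both representations describe the data perfectly. The split representation has $13$ more components, yet its penalty is smaller by about $1275\log N$ to leading order. By Thm.~\ref{thm:1}, the limiting fit has $15$ equally large clusters, and its accuracy is below $64\%$ even if the clusters are merged in the best possible way. With $k=2$, every trajectory is eventually classified correctly.

The count does not rely on finely tuned probabilities. The proof needs only the pattern of zeros and the distinctness of the exit probabilities. It therefore gives $15$ components for almost every pair of chains with this pattern of zeros.

\section{Conclusion}\label{sec:conclusion}

This paper has measured how far automatic component selection can stray when the variational bound is maximized exactly. The worst case is of order $ms$, so no improvement in the search for the global optimum can make the method consistent for all identifiable mixtures. For positive mixtures, trajectories of length $6m$ restore consistency, and this length has the right order.

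The results have limits. They are asymptotic in $N$, and they concern the global maximizer rather than any particular run of variational EM. The statement about the exact posterior is proved only for the corridor examples. The positive examples are specially structured, and their surplus weights, though positive in the limit, may be very small. The best constants in both theorems remain open.

For applications, the corridor examples suggest caution when transitions are sparse and trajectories end in absorbing states. In that setting the selected clusters can record which route a trajectory took, even when a much smaller set of populations explains the data exactly.

\begin{thebibliography}{99}

\bibitem{MW} C.~E. Miles and R.~J. Webber. Variational Markov chain mixtures with automatic component selection. arXiv:2406.04653, 2024.

\bibitem{Bishop} C.~M. Bishop. \emph{Pattern Recognition and Machine Learning}. Springer, 2006.

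\bibitem{CB} A.~Corduneanu and C.~M. Bishop. Variational Bayesian model selection for mixture distributions. In \emph{Artificial Intelligence and Statistics}, 2001.

\bibitem{RM} J.~Rousseau and K.~Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. \emph{J. R. Stat. Soc. B}, 73:689--710, 2011.

\bibitem{WW} K.~Watanabe and S.~Watanabe. Stochastic complexities of general mixture models in variational Bayesian learning. \emph{Neural Networks}, 20:210--219, 2007.

\bibitem{WY} C.~Wang and Y.~Yang. Estimating the number of components in finite mixture models via variational approximation. arXiv:2404.16746, 2024.

\bibitem{Weak} Weak limits and phase transitions in variational inference for mixture models. Preprint, arXiv:2612.16309, 2026.

\bibitem{GKV} R.~Gupta, R.~Kumar, and S.~Vassilvitskii. On mixtures of Markov chains. In \emph{Advances in Neural Information Processing Systems}, 2016.

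\bibitem{ST} F.~Spaeh and C.~E. Tsourakakis. Learning mixtures of Markov chains with quality guarantees. In \emph{The Web Conference}, 2023.

\bibitem{Lee} J.~Lee, Y.~Jedra, A.~Prouti\`ere, and S.-Y. Yun. Near-optimal clustering in mixture of Markov chains. In \emph{Artificial Intelligence and Statistics}, 2026. arXiv:2506.01324.

\bibitem{MH} J.~W. Miller and M.~T. Harrison. Inconsistency of Pitman--Yor process mixtures for the number of components. \emph{J. Mach. Learn. Res.}, 15:3333--3370, 2014.

\bibitem{CCB} D.~Cai, T.~Campbell, and T.~Broderick. Finite mixture models do not reliably learn the number of components. In \emph{International Conference on Machine Learning}, 2021.

\bibitem{DS} D.~Donoho and V.~Stodden. When does non-negative matrix factorization give a correct decomposition into parts? In \emph{Advances in Neural Information Processing Systems}, 2003.

\bibitem{Lindsay} B.~G. Lindsay. Moment matrices: applications in mixtures. \emph{Ann. Statist.}, 17:722--740, 1989.

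\bibitem{VS} R.~A. Vandermeulen and C.~D. Scott. An operator theoretic approach to nonparametric mixture models. \emph{Ann. Statist.}, 47:2704--2733, 2019.

\bibitem{KS} S.~Karlin and W.~J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

\end{thebibliography}

\end{document}
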